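# STARVATION FROM ONE DERIVATIVE: A SHORT PROOF OF THE DYNAMIC STARVATION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two subnetworks learn from a shared error signal, the faster one can exhaust that signal before the slower one has moved. The Dynamic Starvation Theorem of Anonymous (2026) quantifies this effect by two nested bounds on the slower subnetwork's displacement, and by an $O(1/\sigma_f)$ rate in a bilinear model with shortcut strength $\sigma_f$. We derive these statements from a single derivative, that of the logarithm of the error norm. Both bounds follow from one chain of inequalities, with the original constant and under weaker hypotheses. The rate follows, with an explicit constant, without solving the flow. The method is Łojasiewicz's classical length argument, arranged so that one calculation proves the whole theorem.

## 1 INTRODUCTION

Neural networks often fit their training data through easy but unreliable features, a behavior called *shortcut learning* (Geirhos et al., 2020). One explanation is gradient starvation: once the easy feature has removed the error, little gradient remains for anything else (Pezeshki et al., 2021). Anonymous (2026), henceforth *the source paper*, formalizes this through the empirical Neural Tangent Kernel (eNTK; Jacot et al., 2018) along the training trajectory. Its Theorem 3.1 bounds the displacement of a causal subnetwork uniformly in time, and its Proposition 3.2 gives the rate $O(1/\sigma_f)$.

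The original proof of the bound splits the kernel, solves an equation for the squared error with an integrating factor, and estimates the resulting exponential integral. The original proof of the rate solves the bilinear flow in closed form and expands its equilibrium asymptotically.

In this work, we use only that **the error norm falls at a rate proportional to the squared parameter speed divided by that norm**. Any motion of the parameters therefore spends part of the initial error. Our contributions are as follows:

- We prove the full starvation bound, including its trajectory-dependent middle term, with one derivative and one chain of inequalities. Neither an additive readout nor a positive activity floor for the causal subnetwork is needed.
- We obtain global convergence and the $O(1/\sigma_f)$ rate from the same derivative, with a bound valid for every $\sigma_f>0$.
- As a by-product, we give a sharp bound that makes no assumption on the causal subnetwork.

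Section 2 fixes notation, Section 3 states the results, and Sections 4 and 5 compare proofs and conclude. Appendix A credits earlier work, and Appendix B contains the complete proofs.

## 2 PRELIMINARIES

### 2.1 GRADIENT FLOW AND THE ERROR SIGNAL

Let $u(w)$ be the stacked training outputs, a $C^1$ function of the parameters with Jacobian $J$. Let $\Phi$ be a convex $C^2$ loss on outputs, and let $g=\nabla\Phi(u)$ be the error signal. We consider a $C^1$ solution of the gradient flow $\dot w=-J^\top g$. Norms are Euclidean for vectors and operator norms for matrices.

**Assumption 2.1 (Isotropic Curvature).** Along the trajectory, $\nabla^2\Phi(u(t))=\beta(t)I$ for a scalar $\beta(t)$.

This is condition (A2) of the source paper, and squared loss satisfies it with $\beta=1$. We do not use its additive-readout condition (A1).

### 2.2 SUBNETWORKS AND THEIR ACTIVITIES

Partition the parameters as $w=(w_f,w_c)$, for the shortcut and causal subnetworks, and partition $J=[J_f\;\;J_c]$ accordingly. Then $\dot w_j=-J_j^\top g$ for $j\in\{f,c\}$. The *Rayleigh activities* of the source paper are squared speeds per unit of error:

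$$
\hat\kappa_j\triangleq\frac{g^\top J_jJ_j^\top g}{\|g\|^2}=\frac{\|\dot w_j\|^2}{\|g\|^2},
\qquad\text{so}\qquad
\rho\triangleq\beta(\hat\kappa_f+\hat\kappa_c)=\beta\,\frac{\|\dot w\|^2}{\|g\|^2}. \tag{1}
$$

These quotients presuppose $g\neq0$. This loses nothing, because either $g$ never vanishes or the flow is stationary (Appendix B.4). We write $\Delta w_c(0,T)\triangleq w_c(T)-w_c(0)$.

## 3 DYNAMIC STARVATION THEOREM

Section 3.1 gives the general bound, and Section 3.2 gives its dependence on the strength of the shortcut.

### 3.1 THE STARVATION BOUND

**Theorem 3.1 (Starvation Bound; Anonymous, 2026).** *Let $T>0$ and let Assumption 2.1 hold. Suppose that on $[0,T]$*

$$
\hat\kappa_f\ge\kappa_f^{\min}>0,\qquad \hat\kappa_c\ge\kappa_c^{\min}\ge0,\qquad \beta\ge\beta_{\min}>0,\qquad \|J_c\|\le\bar\sigma_c .
$$

*Then*

$$
\|\Delta w_c(0,T)\|
\le\bar\sigma_c\|g(0)\|\int_0^T\exp\Big(-\int_0^\tau\beta(\hat\kappa_f+\hat\kappa_c)\,ds\Big)d\tau
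\le\frac{\bar\sigma_c\|g(0)\|}{\beta_{\min}(\kappa_f^{\min}+\kappa_c^{\min})}. \tag{2}
$$

The middle term is simply $\bar\sigma_c\int_0^T\|g\|$. The first inequality holds because $w_c$ moves at speed at most $\bar\sigma_c\|g\|$. The second holds because $\|g\|$ falls at rate $\rho\|g\|$ and cannot fall by more than $\|g(0)\|$ in total (Appendix B.1).

### 3.2 THE SHORTCUT-DOMINANT REGIME

The bilinear model has parameters $w_j=(a_j,b_j)\in\mathbb R^2$, constants $\sigma_f,\sigma_c>0$, and target $z^\star\in\mathbb R$. Its output and loss are

$$
u=\sigma_fa_fb_f+\sigma_ca_cb_c,\qquad \Phi(u)=\tfrac12(u-z^\star)^2 .
$$

**Proposition 3.2 (Trapping under Squared Loss).** *Suppose $\delta\triangleq|a_f(0)^2-b_f(0)^2|>0$, and put $D\triangleq|g(0)|/(\sigma_f\sqrt\delta)$. The flow exists for all time and converges to a point where $u=z^\star$. Moreover,*

$$
\sup_{T>0}\|\Delta w_c(0,T)\|\le\frac{\sigma_c\,(\|w_c(0)\|+D)\,D}{\sigma_f\sqrt\delta}. \tag{3}
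$$

*With $w(0)$, $\sigma_c$ and $z^\star$ fixed, the right side is $O(1/\sigma_f)$ as $\sigma_f\to\infty$.*

Here the whole trajectory has length at most $D$, and $D$ stays bounded as $\sigma_f$ grows. This controls the causal Jacobian, so Theorem 3.1 applies directly (Appendix B.2). The source paper's further condition $a_f(0)b_f(0)\neq0$ is not needed.

**Proposition 3.3 (Starvation without Causal Hypotheses).** *Under Assumption 2.1, suppose only that $\hat\kappa_f\ge\kappa_f^{\min}>0$ and $\beta\ge\beta_{\min}>0$ on $[0,T]$. Then*

$$
\|\Delta w_c(0,T)\|\le\frac{\|g(0)\|}{2\beta_{\min}\sqrt{\kappa_f^{\min}}},
$$

*and the constant $\tfrac12$ is optimal.*

Thus, for fixed $\|g(0)\|$ and $\beta_{\min}$, a shortcut activity of at least $\sigma_f^2$ forces displacement $O(1/\sigma_f)$ in any architecture (Appendix B.3).

## 4 DISCUSSION

**RQ1: Which Steps Disappear?** Table 1 compares our argument with the simplest ones we know. The two general arguments were not written for Eq. 2, and each needs a further calculation to reach its middle term. In our proof, the derivative that identifies this term also bounds it.

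Table 1: **Ingredients of each proof**, apart from the triangle inequality.

| Argument | Conclusion | Ingredients |
|---|---|---|
| Source paper, App. C.1 | Eq. 2 | Kernel dynamics, kernel splitting, integrating factor, exponent bound, improper integral |
| Du et al. (2019), Lemma 3.3 | Outer bound of the same type | Kernel dynamics, exponential decay estimate, integral of an exponential |
| Łojasiewicz's argument | Bound on total length | Derivative of the root loss gap, inequality between that gap and the gradient |
| **Appendix B.1** | **Eq. 2** | **Derivative of $\ln\lVert g\rVert$** |
| Source paper, App. C.3 | Convergence and rate | Change of coordinates, closed-form solution, phase-line analysis, asymptotics of a root, Taylor expansion |
| **Appendix B.2** | **Convergence and rate** | **The same derivative, one conservation law** |

The source paper also gives a shorter route to the rate, through the conservation law and its Theorem 3.1 (its Appendix C.2). That route treats $\bar\sigma_c$ as independent of $\sigma_f$ without proof, although the trajectory depends on $\sigma_f$. Our proof follows this route and supplies the missing bound.

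**RQ2: Where Does the Simplification Stop?** The original proof of Eq. 2 is already elementary, so the saving there consists of fewer steps and involves no new principle. For the outer bound alone under squared loss, our proof is Łojasiewicz's argument applied to one block of parameters, and is no shorter than that argument. The gain lies in obtaining the complete statement and the rate from one calculation. We do not treat the source paper's separate results on cross-entropy loss or its training algorithms, and we do not compute the leading asymptotic coefficient of the displacement.

## 5 CONCLUSION

The starvation bound and its $O(1/\sigma_f)$ rate both follow from the logarithmic derivative of the error norm. Writing the activities as parameter speeds removes the kernel from the proof, and charging motion against the decrease in error removes the need to solve the flow.

## A RELATED WORK

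**Length bounds for gradient flow.** Bounding speed by the decrease of a potential goes back to Łojasiewicz (1963). Modern accounts include Bolte et al. (2010), Gupta et al. (2021, Section 2.2), and Rebjock & Boumal (2023, Lemma A.1). The closest precedent for our potential is Oymak & Soltanolkotabi (2019, Theorem 2.1). For gradient descent on least squares, they bound a weighted sum of the residual norm and the distance from initialization.

**Decay rates along the trajectory.** Du et al. (2019) bound the motion of each neuron by integrating an exponentially decaying residual, the same pattern that the source paper follows. Robin et al. (2022) study convergence through Rayleigh quotients of the tangent kernel. Min et al. (2021, Section 3.1) and Dana et al. (2025) read the decay rate from the logarithmic derivative of the loss. Conservation of $a^2-b^2$ appears in Saxe et al. (2014), and Min et al. (2021) use it to bound that rate from below.

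**This work.** The starvation bound, the $O(1/\sigma_f)$ rate, and the envelope formula for $\|g\|$ belong to the source paper, and the techniques belong to the works above. We contribute the shorter derivation, the weakened hypotheses, and the explicit bounds of Propositions 3.2 and 3.3.

## B PROOFS

The proofs use elementary calculus and one standard fact: a forward solution of a smooth autonomous ODE on $\mathbb R^d$ that stays bounded exists for all positive time.

### B.1 PROOF OF THE STARVATION BOUND (THEOREM 3.1)

*Proof.* **Step 1: The Derivative.** The chain rule gives $\dot g=\beta J\dot w$, and the flow gives $J^\top g=-\dot w$. Hence, by Eq. 1,

$$
\frac{d}{dt}\ln\|g\|=\frac{g^\top\dot g}{\|g\|^2}=-\beta\,\frac{\|\dot w\|^2}{\|g\|^2}=-\rho. \tag{4}
$$

So $\|g(\tau)\|=\|g(0)\|\exp(-\int_0^\tau\rho)$, and the middle term of Eq. 2 equals $\bar\sigma_c\int_0^T\|g\|$.

**Step 2: The Chain.** Put $\lambda\triangleq\beta_{\min}(\kappa_f^{\min}+\kappa_c^{\min})$, so that $\rho\ge\lambda>0$. Since $\|\dot w_c\|=\|J_c^\top g\|\le\bar\sigma_c\|g\|$, and $\rho\|g\|=-\frac{d}{dt}\|g\|$ by Eq. 4,

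$$
\|\Delta w_c(0,T)\|\le\bar\sigma_c\int_0^T\|g\|\le\frac{\bar\sigma_c}{\lambda}\int_0^T\rho\|g\|=\frac{\bar\sigma_c}{\lambda}\big(\|g(0)\|-\|g(T)\|\big)\le\frac{\bar\sigma_c\|g(0)\|}{\lambda}.\qquad\square
$$

### B.2 PROOF OF TRAPPING UNDER SQUARED LOSS (PROPOSITION 3.2)

*Proof.* Here $g=u-z^\star$ and $\beta=1$. Assume $g(0)\ne0$, since otherwise the flow is stationary. Put $s\triangleq\sigma_f\sqrt\delta$, and work on the maximal interval of existence.

**Step 1: Finite Length.** From $\dot a_f=-\sigma_fgb_f$ and $\dot b_f=-\sigma_fga_f$ we get $a_f\dot a_f=b_f\dot b_f$, so $a_f^2-b_f^2$ is constant. Therefore $\hat\kappa_f=\sigma_f^2(a_f^2+b_f^2)\ge s^2$, and so $\|\dot w\|\ge s|g|$. Eq. 4 now gives

$$
-\frac{d}{dt}|g|=\frac{\|\dot w\|^2}{|g|}\ge s\|\dot w\| .
$$

The trajectory thus has length at most $|g(0)|/s=D$, so it exists for all time and converges. Then $g$ also converges, and its limit is zero because $s\int_0^\infty|g|\le\int_0^\infty\|\dot w\|\le D$.

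**Step 2: The Rate.** The length bound gives $\|J_c\|=\sigma_c\|w_c\|\le\sigma_c(\|w_c(0)\|+D)$. Theorem 3.1, with this $\bar\sigma_c$ and with $\kappa_f^{\min}=s^2$, $\kappa_c^{\min}=0$, $\beta_{\min}=1$, yields Eq. 3. Finally,

$$
D\le\frac{|a_f(0)b_f(0)|}{\sqrt\delta}+\frac{|\sigma_ca_c(0)b_c(0)-z^\star|}{\sigma_f\sqrt\delta}
$$

stays bounded as $\sigma_f\to\infty$. $\square$

### B.3 PROOF OF STARVATION WITHOUT CAUSAL HYPOTHESES (PROPOSITION 3.3)

*Proof.* By Eq. 4 and $x^2+y^2\ge2xy$,

$$
-\frac{d}{dt}\|g\|=\beta\,\frac{\|\dot w_f\|^2+\|\dot w_c\|^2}{\|g\|}\ge2\beta\sqrt{\hat\kappa_f}\,\|\dot w_c\|\ge2\beta_{\min}\sqrt{\kappa_f^{\min}}\,\|\dot w_c\| .
$$

Integrating over $[0,T]$ proves the bound.

For optimality, take scalar parameters with $u=\sigma(w_f+w_c)$, where $\sigma>0$, and use squared loss. Then $\hat\kappa_f=\sigma^2$ and $g(t)=g(0)e^{-2\sigma^2t}$. Since $\dot w_c=-\sigma g$, we get $|\Delta w_c(0,T)|\to|g(0)|/(2\sigma)$ as $T\to\infty$. $\square$

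### B.4 THE CASE OF A VANISHING ERROR SIGNAL

The hypotheses of Theorem 3.1 already require $g\ne0$. This subsection confirms that no trajectory of interest is excluded.

If $g(0)=0$, then $u(0)$ minimizes the convex function $\Phi$. Hence $\int_0^t\|\dot w\|^2=\Phi(u(0))-\Phi(u(t))\le0$, and $w$ is constant.

If $g(0)\neq0$, suppose that $g$ first vanishes at a finite time $t_0$. On $[0,t_0)$ we have $\rho\le\beta\|J\|^2$, and the right side is continuous on $[0,t_0]$, hence bounded. By Eq. 4, $\ln\|g\|$ is bounded below on $[0,t_0)$, which contradicts $g(t_0)=0$.
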